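# SMALLEST SUFFICIENT TRAINING SETS FOR HIDDEN GROUP COMPOSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A composition of $p$ independently relabelled elements of a group of order $q$ is known to be determined by about $p(q-2)$ complete-task examples, and finding it by queries takes $\Omega(pq)$ answers. We ask how small a training set can be while still determining the rule. The answer depends on one property of the group. If the group has a nontrivial abelian normal subgroup, the minimum is $p(q-2)/2+O(q^2)$, and examples that vary two positions around an anchor attain it. For every other group, $O(p^\beta)$ examples suffice for some $\beta<1$. For the alternating group $A_5$ we obtain $\beta<0.947$. Long tasks over these groups are therefore determined by fewer examples than they have input positions, even when the operation is unknown and every position has its own hidden dictionary. We also prove that they need at least $\exp(\Omega(\sqrt{\log p}))$ examples.

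## 1 INTRODUCTION

In a hidden-symbol task, each input symbol passes through an unknown dictionary, the resulting group elements are multiplied, and a further dictionary names the answer. Anonymous (2027) calls a training set *sufficient* when only one such function agrees with it, and compares learning systems on sets with this guarantee. Those sets are produced by a query algorithm that resolves one dictionary entry per example. Sufficiency itself does not require this, so we ask: *how few complete examples can determine the rule, and does the answer depend on the group?*

Two observations suggest that the size should grow linearly with the number of positions. Each position adds a new dictionary, and each answer is a single symbol. This counting argument does give a linear lower bound for queries. A sufficient set, however, is chosen for one target, and only that target's answers need to have a unique explanation. Counting answers says little about when this can happen.

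We find that the obstruction is algebraic. Dictionary errors inside an abelian normal subgroup obey linear equations, and with too few examples some of these errors must cancel. When the group has no such subgroup, a fixed number of errors can be excluded with one equation to spare. This saving compounds when the construction is applied to itself.

The contributions are as follows.

- **An exact linear rate.** For every group, $p(q-2)/2+O(q^2)$ examples suffice, which halves the previous rate. This is optimal whenever the group has a nontrivial abelian normal subgroup. That case covers all solvable groups, including every group tested by Anonymous (2027).
- **Sublinear sufficient sets.** For all remaining groups, the minimum is $p^{\alpha+o(1)}$ for some $\alpha=\alpha(G)<1$. For example, $A_5\times\mathbb Z_2$ requires $59p+O(1)$ examples. The group $S_5$ has the same order and composition factors, yet requires $o(p)$.
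- **A limit on the saving.** Polylogarithmically many examples never suffice when $q\ge3$. The proof gives a quasi-polynomial bound for ordered product-one subsequences in the direct powers of any finite group.

## 2 RELATED WORK

**Reconstruction and sufficient examples.** The closest work is Anonymous (2027), whose framework we use. It constructs sufficient sets of size $1+(p+d)(q-2)$ with $d\le\log_2q$. Its lower bound of $p\log_q((q-1)!)$ concerns queries and does not constrain sufficient sets. For binary tables, Bedford et al. (2003) construct defining sets, and Balister et al. (2026) reconstruct any group from $(1+o(1))q$ queries. Our quantity is the teaching dimension of Goldman & Kearns (1995), and we study its growth with the number of positions.

**Equations over groups.** The argument of Chevalley (1935) excludes unique solutions of low-degree systems. We combine it with Vandermonde factors that enforce distinctness, as in Alon (2000), and with degrees measured by digit sums, as in Moreno & Moreno (1995). Solomon (1969) shows that a system *without constants*, with fewer equations than unknowns, has a number of solutions divisible by the group order. With constants, words represent every function on a nonabelian finite simple group (Maurer & Rhodes, 1965). We borrow the commutator construction behind that result, which also underlies Barrington (1989). Our additional difficulties are that an example reads each position once, in a fixed order, and that constants must be entered through hidden dictionaries.

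**Products in direct powers.** Ordered product-one subsequences have been bounded in abelian groups (see Alford et al., 1994) and groups of prime-power order (Dimitrov, 2004). Derksen et al. (2024) prove polynomial mixing bounds in powers of quasirandom groups, starting from pairwise uniform distributions. A training set need not have any such uniformity. We instead reduce to the abelian case using the coordinate-replacement coupling of McDiarmid (1980).

## 3 FRAMEWORK FOR MINIMAL SUPERVISION

### 3.1 TASKS AND SUFFICIENCY

Let $G$ be a group of order $q\ge2$ with identity $e$. Let $p\ge2$, and let $Q$ and $Y$ be alphabets of size $q$. The class $\mathcal H_{G,p}$ consists of the functions

$$F(x_1,\dots,x_p)=\phi\big(g_1(x_1)\cdots g_p(x_p)\big),$$

where $g_i:Q\to G$ and $\phi:G\to Y$ are bijections. The class $\mathcal H_{q,p}$ is the union of these classes over all groups of order $q$.

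A set of examples $(x,F(x))$ is *sufficient* within a class if no other function in the class agrees with all of them. Write $\tau(G,p)$ for the smallest size of a sufficient set within $\mathcal H_{G,p}$, and $\tau^*(G,p)$ for the smallest size within $\mathcal H_{q,p}$. Then $\tau\le\tau^*$. We prove all lower bounds with the group supplied and all upper bounds with it hidden.

Renaming the symbols at each position and at the output preserves both classes. Neither minimum therefore depends on the target's dictionaries, and we may assume

$$Q=Y=G,\qquad F(x)=x_1\cdots x_p .$$

The *radius* of an example is the number of positions at which it differs from a fixed anchor. Our constructions use the anchor $(e,\dots,e)$.

### 3.2 DICTIONARY ERRORS AND ORDERED WORDS

Suppose a competing rule reads $x_i$ as $y_ix_i$, so that $y_i$ is its error at position $i$. With $\pi_i=x_1\cdots x_i$ and $\pi_0=e$, telescoping gives

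$$(y_1x_1)\cdots(y_px_p)=\Big(\prod_{i=1}^p\pi_{i-1}y_i\pi_{i-1}^{-1}\Big)F(x).\tag{1}$$

Products are always taken in increasing order of the index.

An *ordered word* in $y_1,\dots,y_n$ is an expression $\prod_{i\in I}c_iy_ic_i^{-1}$, with $I\subseteq\{1,\dots,n\}$ and constants $c_i\in G$. Equivalently, it has the form $a_0y_{i_1}a_1\cdots y_{i_k}a_k$ with $i_1<\dots<i_k$ and $a_0\cdots a_k=e$.

A family of ordered words is *isolating* if its words all equal $e$ only at $y=(e,\dots,e)$. Let $T_G(n)$ be the smallest size of such a family. Testing each variable separately gives $T_G(n)\le n$.

A group is *Fitting-free* if it has no nontrivial abelian normal subgroup. Examples are the nonabelian simple groups, their direct products, and $S_n$ for $n\ge5$.

## 4 RESEARCH QUESTIONS

**RQ1:** Can one complete example resolve more than one dictionary entry?

**RQ2:** For which groups is the resulting rate optimal?

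**RQ3:** Can a sufficient set have fewer examples than the task has positions?

**RQ4:** How far can its size fall?

**RQ5:** Do the same sets determine the predictions of a soft composer?

RQ1 gives a construction for all groups. RQ2 and RQ3 together classify the groups for which it is optimal. RQ4 bounds the improvement for the others, and RQ5 extends the results to probabilistic dictionaries.

## 5 RESULTS AND ANALYSIS

### 5.1 A1: ONE EXAMPLE CAN RESOLVE TWO ENTRIES

**Theorem 1 (Paired examples).** *For every $G$, examples of radius at most two give*

$$\tau^*(G,p)\le\frac{p(q-2)}2+\frac{3q^2}2 .$$

*Conversely, a sufficient set of radius at most $r$ about any anchor has at least $p(q-2)/r$ examples.*

For addition modulo three, a dictionary fixing $0$ sends $1$ to either $1$ or $2$. An example with two inputs equal to $1$ and answer $2$ resolves both dictionaries, since $1+2=0$ and $2+2=1$.

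In a general group, we pair a dictionary that has many unresolved entries with one that has few. We arrange that their unresolved meanings can produce the observed answer in only one way. Appendix A gives a schedule that pairs all but $O(q^2)$ entries.

### 5.2 A2: AN ABELIAN NORMAL SUBGROUP MAKES PAIRING OPTIMAL

**Theorem 2 (Exact linear rate).** *If $G$ has a nontrivial abelian normal subgroup, then*

$$\frac{p(q-2)}2+1\le\tau(G,p)\le\tau^*(G,p)\le\frac{p(q-2)}2+\frac{3q^2}2 .$$

The lower bound allows examples of any radius, and it does not depend on the size of the subgroup. We consider dictionaries that permute each coset of an elementary abelian normal subgroup. Examples then impose linear equations. Bijectivity is expressed by a polynomial whose degree is half of what is needed to single out one point, and the linear equations must supply the other half. The proof is in Appendix B.

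### 5.3 A3: ALL OTHER GROUPS HAVE SUBLINEAR SUFFICIENT SETS

**Theorem 3 (Sublinear sufficiency).** *If $G$ is Fitting-free, then*

$$\alpha(G):=\inf_{n\ge2}\frac{\log T_G(n)}{\log n}<1,$$

*and both $\tau(G,p)$ and $\tau^*(G,p)$ equal $p^{\alpha(G)+o(1)}$ as $p\to\infty$. For the smallest such group,*

$$\tau^*(A_5,p)=O\big(p^{\log_98}\big)=O(p^{0.947}).$$

The construction has three steps.

1. We find $L-1$ ordered words that isolate $L$ variables. A single equation with repeated variables can force two variables to be trivial. Removing a repetition adds one variable and one equation, so the saving of one is retained.
2. Substituting ordered words on consecutive blocks into an ordered word gives another ordered word. Hence $(L-1)^k$ words isolate $L^k$ variables.
3. We convert the words into examples. Positions already resolved supply the constants needed to test the positions between them.

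Appendix C gives the proof. Appendix D lists eight words that isolate nine variables over $A_5$.

Theorems 1–3 also describe the cost of staying near an anchor. Radius two is optimal up to an additive term independent of $p$ exactly when $G$ has a nontrivial abelian normal subgroup. For every other group, any fixed radius loses a factor polynomial in $p$.

These results are consistent with the linear query bound. The inputs of a small sufficient set depend on the target, so a learner cannot choose them in advance. Once they are supplied, every consistent rule is correct. The learner needs no knowledge of how the examples were selected.

### 5.4 A4: POLYLOGARITHMICALLY MANY EXAMPLES ARE INSUFFICIENT

Let $D_G(m)$ be the least $n$ such that every sequence of $n$ elements of $G^m$ has a nonempty subsequence whose product, in the given order, is the identity. Comparing prefix products gives $D_G(m)\le q^m$. This would yield only a logarithmic lower bound on $\tau$.

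**Theorem 4 (Ordered cancellation).** *For every $G$ and every $m\ge1$,*

$$\ln D_G(m)\le2q\,\big(\ln(2q^3m)\big)^2 .$$

*Consequently, every Fitting-free $G$ satisfies*

$$\tau(G,p)\ge\frac1{2q^3}\exp\sqrt{\frac{\ln p}{2q}} .$$

The ability to cancel errors in most coordinates lets us place the errors in *all* coordinates inside a random abelian subgroup. Linearly many such products can then be cancelled against one another. Repeating this reduction $O(q\log m)$ times proves the theorem (Appendix E).

### 5.5 A5: THE SAME SETS DETERMINE A DOUBLY STOCHASTIC COMPOSER

The soft composer of Anonymous (2027) receives $G$ and replaces each dictionary by a stochastic matrix. Its prediction is the distribution obtained by sampling the $p$ meanings independently, multiplying them, and sampling an answer from the decoder. Exact Sinkhorn normalisation makes all these matrices doubly stochastic.

**Proposition 5.** *A set is sufficient within $\mathcal H_{G,p}$ if and only if every doubly stochastic composer that gives each training answer probability one also gives $F(x)$ probability one for every $x$.*

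*Proof.* The prediction is linear in each matrix separately. By Birkhoff's theorem, each matrix is a convex combination of permutation matrices. The composer is therefore a mixture of functions in $\mathcal H_{G,p}$, with weights independent of $x$. If each training answer has probability one, every function of positive weight fits the training set. For a sufficient set, all these functions equal $F$. For the converse, take the matrices to be permutation matrices. □

Thus $\tau(G,p)$ is also the smallest number of examples on which zero cross-entropy forces this model to generalise exactly.

## 6 DISCUSSION AND CONCLUSION

For $q\ge3$, the smallest sufficient set grows linearly with task length precisely when the group has a nontrivial abelian normal subgroup. The rate is then always $(q-2)/2$. Without such a subgroup, the number of examples per dictionary tends to zero.

The Fitting-free case is not fully resolved. We do not determine $\alpha(G)$ for any group, and Theorem 4 does not show that it is positive. A polynomial bound on $D_G(m)$ would establish positivity. The improvements are also asymptotic in $p$: at the small arities used in existing experiments, the $O(q^2)$ term dominates. Finally, sufficiency guarantees that an exact fit is correct, but gives no guarantee that training will find one.

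## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments and relies on no computer calculations. The appendices prove Theorems 1–4.

## A CALIBRATION AND PAIRED EXAMPLES

### A.1 FIXING THE OPERATION

Both of our constructions begin with the set $\mathcal S_0$ of $q^2$ examples whose inputs are $(x,y,e,\dots,e)$. The following lemma is a form of the anchored factorisation of Anonymous (2027).

**Lemma 6.** *If $F'\in\mathcal H_{q,p}$ agrees with $F$ on $\mathcal S_0$, then $F'(x)=\sigma_1(x_1)\cdots\sigma_p(x_p)$, where the product is taken in $G$, each $\sigma_i$ is a permutation of $G$ fixing $e$, and $\sigma_1=\sigma_2=\mathrm{id}$.*

*Proof.* Write $F'(x)=\phi(g_1(x_1)\cdots g_p(x_p))$ over a group $G'$. Put $b_i=g_1(e)\cdots g_i(e)$ and $b_0=1$. Replace $g_i$ by $b_{i-1}g_i(\cdot)b_i^{-1}$ and $\phi$ by $z\mapsto\phi(zb_p)$. This preserves $F'$ and makes every $g_i(e)=1$.

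The examples with $y=e$ or $x=e$ now give $g_1=g_2=\phi^{-1}$. The full set $\mathcal S_0$ gives $\phi(\phi^{-1}(x)\phi^{-1}(y))=xy$, so $\phi$ is an isomorphism. Take $\sigma_i=\phi\circ g_i$. □

It remains to choose examples that force every $\sigma_i$ to be the identity.

### A.2 PROOF OF THEOREM 1

**Schedule.** Enumerate $G$ as $h_1,\dots,h_q$ with $h_1=e$, and put $\bar h_t=h_t^{-1}h_q$. Then $\bar h_q=e$, and $h_s\bar h_t=h_q$ exactly when $s=t$.

Let $k=\lfloor(p-2)/2\rfloor$. Name the positions after the first two $L_1,\dots,L_k,R_1,\dots,R_k$, in that order, with at most one left over. For $2\le t\le q-1$ and $1\le u,v\le k$, assign

- time $u+t$ to the claim $\sigma_{L_u}(h_t)=h_t$;
- time $v+q+1-t$ to the claim $\sigma_{R_v}(\bar h_t)=\bar h_t$.

Pair a left claim and a right claim when they have the same $t$ and the same time, that is, when $v=u+2t-q-1$. For each pair, include the input with $h_t$ at $L_u$, $\bar h_t$ at $R_v$, and $e$ elsewhere. For each unpaired claim, include the radius-one example that states it. For a leftover position, include $q-2$ radius-one examples with distinct nonidentity symbols.

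**Sufficiency.** Let $F'$ agree with these examples and with $\mathcal S_0$, and apply Lemma 6. We prove the claims by induction on time. Unpaired claims are immediate.

For a pair, write $\sigma_{L_u}(h_t)=h_s$. The answer is $h_q$, so $\sigma_{R_v}(\bar h_t)=\bar h_s$. By earlier claims and $h_1=e$, the permutation $\sigma_{L_u}$ fixes $h_1,\dots,h_{t-1}$. Hence $s\ge t$. Likewise $\sigma_{R_v}$ fixes $\bar h_{t+1},\dots,\bar h_q$, so $s\le t$. Both claims follow.

Every $\sigma_i$ now fixes at least $q-1$ elements and is therefore the identity.

**Size.** Each $t$ contributes at most $k+|2t-q-1|$ examples on the left and right positions. Since $\sum_{t=2}^{q-1}|2t-q-1|\le(q-2)^2/2$, the total is at most

$$q^2+(q-2)\Big\lceil\frac{p-2}2\Big\rceil+\frac{(q-2)^2}2\le\frac{p(q-2)}2+\frac{3q^2}2 .$$

**Radius bound.** If two symbols never occur at some position, exchanging their meanings gives a different consistent function. A sufficient set must therefore show at least $q-2$ nonanchor symbols at every position. An example of radius at most $r$ contributes at most $r$ of these occurrences. □

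## B THE LOWER BOUND FROM AN ABELIAN NORMAL SUBGROUP

The upper bound in Theorem 2 is Theorem 1. For the lower bound, let $\mathcal S$ be sufficient within $\mathcal H_{G,p}$ and put $m=|\mathcal S|$.

Choose a nontrivial abelian normal subgroup and a prime $\ell$ dividing its order. Its elements of order dividing $\ell$ form a normal subgroup $N$ of $G$, of order $n=\ell^k$ with $k\ge1$. Identify $N$ with the additive group of the field $\mathbb F_n$. Conjugation by any element of $G$ is an $\mathbb F_\ell$-linear map of $N$.

Introduce an unknown $\nu_i(x)\in N$ for each position $i$ and each $x\in G$. Together these have $pqk$ coordinates over $\mathbb F_\ell$. Define

$$\sigma_i(x)=\nu_i(x)\,x,\qquad F_\nu(x)=\sigma_1(x_1)\cdots\sigma_p(x_p).$$

**Consistency is linear.** By (1), agreement of $F_\nu$ with one example amounts to $k$ homogeneous linear equations over $\mathbb F_\ell$. Impose also $\nu_i(e)=0$ for $i<p$. Let $\Lambda$ be the resulting list of $k(m+p-1)$ linear forms.

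**Bijectivity costs half the degree.** Fix representatives $r$ for the cosets $Nr$. The map $\sigma_i$ sends each coset into itself. It permutes $Nr$ exactly when the Vandermonde determinant

$$V_{i,r}(\nu)=\det\big[(u+\nu_i(ur))^j\big]_{u\in N,\ 0\le j<n}$$

is nonzero. Here $ur$ is a product in $G$, and the remaining arithmetic is in $\mathbb F_n$.

Write $j=\sum_tj_t\ell^t$ in base $\ell$. Then $z^j=\prod_t(z^{\ell^t})^{j_t}$, and each map $z\mapsto z^{\ell^t}$ is $\mathbb F_\ell$-linear. An entry in column $j$ is therefore represented by a polynomial in the coordinates of $\nu$, with coefficients in $\mathbb F_n$, of degree at most $\sum_tj_t$.

These digit sums total $nk(\ell-1)/2$ over $0\le j<n$, which bounds the degree of $V_{i,r}$. There are $pq/n$ determinants, so their product has degree at most $pqk(\ell-1)/2$.

**A unique solution requires full degree.** Consider

$$P(\nu)=\prod_{i,r}V_{i,r}(\nu)\prod_{\lambda\in\Lambda}\big(1-\lambda(\nu)^{\ell-1}\big).$$

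We have $P(0)\ne0$. If $P(\nu)\ne0$, then $F_\nu$ belongs to $\mathcal H_{G,p}$ and fits $\mathcal S$, so $F_\nu=F$. Evaluating at $(e,\dots,e)$ gives $\sigma_p(e)=e$. Varying one position then gives $\sigma_i=\mathrm{id}$ for every $i$, so $\nu=0$. Hence $\sum_\nu P(\nu)\ne0$.

A monomial sums to zero over $\mathbb F_\ell^{pqk}$ unless every variable has exponent at least $\ell-1$. Consequently

$$pqk(\ell-1)\le\deg P\le\frac{pqk(\ell-1)}2+k(m+p-1)(\ell-1).$$

Dividing by $k(\ell-1)$ gives $m\ge p(q-2)/2+1$. □

## C SUBLINEAR SETS FOR FITTING-FREE GROUPS

### C.1 SAVING ONE EQUATION

In this subsection, a *polynomial* is any product of constants from $G$ and letters $y^{\pm1},z^{\pm1}$. Write $[u,v]=uvu^{-1}v^{-1}$. The first lemma is the standard commutator construction, carried out for all Fitting-free groups.

**Lemma 7.** *If $G$ is Fitting-free, some polynomial $W(y,z)$ equals $e$ exactly at $(e,e)$.*

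*Proof.* Let $M$ be a minimal normal subgroup, and let $C$ be its centraliser, which is also normal. The centre of $M$ is abelian and normal in $G$, so it is trivial. The $G$-conjugates of any nonidentity element of $M$ generate $M$. Thus

$$u,v\in M\setminus\{e\}\quad\Longrightarrow\quad[u,gvg^{-1}]\ne e\ \text{ for some }g\in G.\tag{2}$$

Fix $\xi=(\xi_1,\xi_2)\in G^2$. For each coset $Ch\ne C\xi_1$, choose $a\in M$ that does not commute with $\xi_1h^{-1}$. The polynomial $[yh^{-1},a]$ takes values in $M$ and depends only on $Cy$. It equals $e$ on $Ch$ and differs from $e$ at $\xi_1$. Form the corresponding polynomials in $z$ for the cosets other than $C\xi_2$.

Repeatedly replace two polynomials $U,V$ in this list by $[U,gVg^{-1}]$, using (2) to keep the value at $\xi$ nontrivial. The new polynomial equals $e$ wherever $U$ or $V$ does. The last remaining polynomial takes values in $M$ and is nontrivial exactly on $C\xi_1\times C\xi_2$.

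Multiply one such polynomial for each coset of $C\times C$ other than $C\times C$ itself. The result $W_M$ takes values in $M$ and equals $e$ exactly on $C\times C$.

Let $W$ be the product of the $W_M$ over all minimal normal subgroups. Distinct minimal normal subgroups commute. If $W(y,z)=e$, each value $W_M(y,z)$ therefore lies in the centre of $M$ and is trivial. So $W(y,z)=e$ exactly when $y$ and $z$ lie in the intersection of all the centralisers. This intersection is normal and contains no minimal normal subgroup, so it is trivial. □

**Lemma 8.** *If $G$ is Fitting-free, then $T_G(L)\le L-1$ for some $L\ge4$.*

*Proof.* Append $yy^{-1}zz^{-1}$ to $W$, so that both variables occur with both signs. Let $L$ be the number of letters, and replace the $t$-th letter by a new variable $y_t$. Since $W(e,e)=e$, the constants multiply to $e$, and the result is an ordered word $w$.

Choose a spanning tree of the complete bipartite graph between the occurrences of $y$ and those of $y^{-1}$. For each edge $s<t$, include the ordered word $y_sy_t$. Do the same for $z$. These $L-2$ words all equal $e$ exactly when $(y_1,\dots,y_L)$ is the list of letters evaluated at some pair $(y,z)$. In that case $w=W(y,z)$, so adding $w$ gives an isolating family. □

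### C.2 COMPOUNDING THE SAVING

**Lemma 9.** *The function $T_G$ is nondecreasing, and $T_G(nn')\le T_G(n)\,T_G(n')$.*

*Proof.* Setting one variable to $e$ proves monotonicity. Let $\{w_a\}$ isolate $n$ variables and $\{w'_b\}$ isolate $n'$ variables. Split $nn'$ variables into consecutive blocks $y^{(1)},\dots,y^{(n')}$ of length $n$. Each expression

$$w'_b\big(w_a(y^{(1)}),\dots,w_a(y^{(n')})\big)$$

is an ordered word. Suppose they all equal $e$. Fixing $a$ and varying $b$ shows that $w_a(y^{(j)})=e$ for every $j$. Varying $a$ then shows that every block is trivial. □

In particular, for every $n\ge2$ and $p\ge1$,

$$T_G(p)\le T_G(n)^{\lceil\log_np\rceil}.\tag{3}$$

### C.3 CONVERTING BETWEEN WORDS AND EXAMPLES

**Lemma 10.** *If $G$ has trivial centre, then*

$$T_G(p)\le\tau(G,p)\le\tau^*(G,p)\le q^2+(q-1)\sum_{j=0}^{\lfloor\log_2p\rfloor}T_G\big(\lfloor p/2^j\rfloor\big).$$

*Proof of the upper bound.* Include $\mathcal S_0$ and apply Lemma 6. Position $1$ is then resolved, meaning that $\sigma_1=\mathrm{id}$.

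Give position $i\ge2$ *level* $j$ if $i-1$ is an odd multiple of $2^j$. We resolve the levels in decreasing order. Let $i_1<\dots<i_n$ be the positions of level $j$, so that $n\le p/2^j$. The position $i_r-2^j$ is either position $1$ or has a higher level, so it is already resolved. It lies before $i_r$ and, when $r>1$, after $i_{r-1}$.

Fix an isolating family of $T_G(n)$ words. For each $x\ne e$ and each word $\prod_{r\in I}c_ry_rc_r^{-1}$ in the family, form one input from left to right:

- at $i_r-2^j$, for $r\in I$, place the element that makes the product of the entries so far equal to $c_r$;
- at $i_r$, for $r\in I$, place $x$;
- at every other position, place $e$.

Resolved positions and entries equal to $e$ have no error. The error at $i_r$, for $r\in I$, is $y_r=\sigma_{i_r}(x)x^{-1}$. By (1), agreement on this input says exactly that $\prod_{r\in I}c_ry_rc_r^{-1}=e$.

For fixed $x$, the values $y_r$ do not depend on the word. The family is isolating, so $\sigma_{i_r}(x)=x$ for every $r$. Thus $(q-1)T_G(n)$ examples resolve the level. Summing over levels proves the bound.

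*Proof of the lower bound.* Take a sufficient set within $\mathcal H_{G,p}$. Associate with each example the ordered word in (1). If all these words equal $e$ at $y$, then the function $x\mapsto y_1x_1\cdots y_px_p$ fits the set. It belongs to $\mathcal H_{G,p}$, so it equals $F$.

At $(e,\dots,e)$ this gives $y_1\cdots y_p=e$. Varying position $i$ alone then shows that $y_1\cdots y_i$ commutes with every element of $G$. All these prefix products are therefore trivial, and so is every $y_i$. The words form an isolating family. □

### C.4 PROOF OF THEOREM 3

Lemma 8 gives $\alpha(G)\le\log(L-1)/\log L<1$. By definition, $T_G(p)\ge p^{\alpha(G)}$. By (3), $\limsup_p\log T_G(p)/\log p\le\log T_G(n)/\log n$ for every $n\ge2$. Hence $T_G(p)=p^{\alpha(G)+o(1)}$.

A Fitting-free group has trivial centre. Lemma 10 therefore places $\tau$ and $\tau^*$ between $T_G(p)$ and $q^2+q(1+\log_2p)T_G(p)$, which proves the general statement.

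Appendix D shows that $T_{A_5}(9)\le8$. Equation (3) gives $T_{A_5}(n)\le8n^{\log_98}$. The sum in Lemma 10 is then bounded by a geometric series and is $O(p^{\log_98})$. □

## D WORKED EXAMPLE: EIGHT EQUATIONS IN NINE VARIABLES

Identify $A_5$ with $\mathrm{PSL}_2(\mathbb F_5)$, so that matrices are taken up to sign. Put

$$a=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
b_s=\begin{pmatrix}1-s&s^2\\-1&1+s\end{pmatrix}=a^sb_0a^{-s},\qquad
c=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$

and let $b=b_4$. We use three types of equation:

$$xuz=e,\tag{4}$$

$$x\,a\,u\,a\,z=a^2,\tag{5}$$

$$x\,b\,u\,b\,z\,c\,w\,c^{-1}=b^2.\tag{6}$$

After multiplication by the inverse of its right side, each is an ordered word in $x,u,z,w$.

**Equations (4) and (5) force $x,z\in\langle a\rangle$.** Substituting $u=x^{-1}z^{-1}$ in (5) gives $(xax^{-1})(z^{-1}az)=a^2$.

The element $a$ has order five, centraliser $\langle a\rangle$, and twelve conjugates. The irreducible characters of $A_5$ have degrees $1,3,3,4,5$. Their values at $a$ are $1,\varphi,\varphi',-1,0$, where $\varphi+\varphi'=1$ and $\varphi\varphi'=-1$. At $a^2$, the values $\varphi$ and $\varphi'$ are exchanged. By Frobenius' formula, the number of ordered pairs of conjugates of $a$ with product $a^2$ is

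$$\frac{12^2}{60}\sum_\chi\frac{\chi(a)^2\,\overline{\chi(a^2)}}{\chi(1)}=\frac{12}5\Big(1-\frac13-\frac14\Big)=1 .$$

That pair is $(a,a)$. Hence $x$ and $z$ centralise $a$.

**If also $w\in\langle a\rangle$, equation (6) forces $x=u=z=w=e$.** Write $xbx^{-1}=b_s$ and $z^{-1}bz=b_t$, where $x=a^{s-4}$ and $z=a^{4-t}$. Equation (6) becomes $b_sb_t\,cwc^{-1}=b^2$.

Up to sign, $cwc^{-1}$ is lower unitriangular and fixes $(0,1)^\top$. Also $b^2(0,1)^\top=(2,4)^\top$. Therefore $b_t(0,1)^\top=\pm b_s^{-1}(2,4)^\top$, that is,

$$(t^2,\ t+1)=\pm(s^2+2s+2,\ s+1).$$

With the minus sign, $t=-s-2$ and $s^2+3s+3=0$. The discriminant is $2$, which is not a square modulo five, so there is no solution. With the plus sign, $t=s=4$. Thus $x=z=e$, and (4) and (6) give $u=w=e$.

**The system.** Impose (4) and (5) on each of $(y_1,y_2,y_3)$, $(y_4,y_5,y_6)$ and $(y_7,y_8,y_9)$. In particular, $y_7,y_9\in\langle a\rangle$. Impose (6) on $(y_1,y_2,y_3,y_7)$ and on $(y_4,y_5,y_6,y_9)$. Every variable other than $y_8$ is then trivial, and $y_7y_8y_9=e$ gives $y_8=e$. Hence $T_{A_5}(9)\le8$. □

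## E ORDERED CANCELLATION IN DIRECT POWERS

We use the following bound of van Emde Boas and Kruyswijk, in the form proved by Alford et al. (1994, Theorem 1.1).

> In a finite abelian group $K$ of exponent $r$, every sequence of length at least $r(1+\ln(|K|/r))$ has a nonempty subsequence whose product is the identity.

An abelian subgroup of $G^m$ has exponent dividing $q$ and order at most $q^m$. For $m\ge1$, we have $q(1+m\ln q)\le q^2m$, so $q^2m$ elements suffice in any such subgroup. Note also that $D_G$ is nondecreasing and $D_G(0)=1$.

### E.1 REDUCING THE NUMBER OF COORDINATES

**Lemma 11.** *Let $m\ge1$ and $m'=\lfloor(1-\frac1{2q})m\rfloor$. Then $D_G(m)\le2q^3m\,D_G(m')$.*

*Proof.* Split a sequence of the stated length into $2q^3m$ consecutive blocks of length $D_G(m')$. Fix one block, and let $A\subseteq G^m$ be the set of ordered products of its nonempty subsequences.

*A random box meets $A$.* Form $B=B_1\times\dots\times B_m$ with independent factors, where $B_j=G$ with probability $1/q$ and $B_j=\{e\}$ otherwise. Let $Z$ count the factors equal to $G$. Since

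$$\frac mq=\mathbb EZ\le\frac m{2q}+m\Pr\Big[Z\ge\frac m{2q}\Big],$$

we have $Z\ge m/(2q)$ with probability at least $1/(2q)$. On this event, at most $m'$ coordinates are constrained. The definition of $D_G(m')$ supplies an element of $A$ that is trivial on all of them. Thus

$$\Pr[A\cap B\ne\varnothing]\ge\frac1{2q}.\tag{7}$$

*The box can be made commutative.* Replace the factors one at a time by $\{e,\gamma_j\}$, where the $\gamma_j$ are independent and uniform in $G$. We check that no replacement decreases the probability in (7).

Condition on all factors except the $j$-th. Let $E$ be the set of $j$-th coordinates of those elements of $A$ whose other coordinates lie in their respective factors. The box meets $A$ exactly when its $j$-th factor meets $E$.

If $E$ is empty or contains $e$, the replacement changes nothing. Otherwise the old factor meets $E$ with probability $1/q$, and the new one does so with probability $|E|/q\ge1/q$. Hence (7) also holds for the box $\prod_j\{e,\gamma_j\}$.

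*Combining blocks.* Use the same $\gamma_1,\dots,\gamma_m$ for every block. The expected number of blocks whose set $A$ meets the box is at least $q^2m$. Fix a choice that attains this number.

Each of these blocks has a nonempty subsequence with product in the abelian group $\langle\gamma_1\rangle\times\dots\times\langle\gamma_m\rangle$. By the abelian bound, some nonempty selection of these products multiplies to the identity. The blocks are consecutive, so the corresponding subsequences concatenate in their original order. □

### E.2 PROOF OF THEOREM 4

After $k$ applications of Lemma 11, the number of coordinates is at most $m\exp(-k/(2q))$. It therefore reaches zero within $1+2q\ln m$ applications. Each application costs a factor of at most $2q^3m$, so

$$\ln D_G(m)\le(1+2q\ln m)\ln(2q^3m)\le2q\big(\ln(2q^3m)\big)^2 .$$

Now let $G$ be Fitting-free and put $m=T_G(p)$. Lemma 10 gives $m\le\tau(G,p)$. Fix an isolating family of $m$ words and an element $g\ne e$. Let $u_i\in G^m$ list the values of the words when $y_i=g$ and all other variables equal $e$.

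For a nonempty set $I$, the ordered product $\prod_{i\in I}u_i$ lists their values when $y_i=g$ on $I$ and $y_i=e$ elsewhere. The family is isolating, so this product is never the identity. Hence $p<D_G(m)$, and

$$\ln p\le2q\big(\ln(2q^3m)\big)^2 .$$

Solving for $m$ gives the stated bound on $\tau(G,p)$. □
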